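# Group Fairness against an Adaptive Adversary: The Minimax Guarantee and Its Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform repeatedly makes a combinatorial decision that gives each of $L$ groups a reward in $[0,1]$. An adaptive adversary chooses the rewards. The only promise is that, in hindsight, some fixed lottery gives every group average reward $\tau$. We determine how much the platform can guarantee to every group, given a $\gamma$-approximate no-regret algorithm for one group. For fixed $\tau$ the answer is $\Theta(\gamma L^{-1/m})$, where $m=\lceil \tau/(1-\tau)\rceil$, so there is a phase transition at each of $\tau=1/2,\,2/3,\,3/4,\dots$ Our bounds agree within a factor of $4$ for all $L$, $\tau$ and $\gamma$. At the transitions, when $L$ is a perfect $m$-th power, the value is exactly $\gamma\tau L^{-(1-\tau)/\tau}$. More generally, the attainable vectors of guarantees form an $\ell_m$-ball up to constant factors. The algorithm is a primal-dual method whose fairness thresholds move with the order statistics of its own multipliers. It uses one copy of the single-group algorithm and works with bandit feedback.

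## 1 Introduction

A marketplace that shows one ranking or assortment to all its users may need to ensure that each demographic group receives enough value from it. [Golrezaei *et al.*, 2024] model this requirement with a threshold on each group's average reward. They show that a $\gamma$-no-regret algorithm for one group suffices to approach $\gamma$ times every threshold, provided the mean rewards never change. They leave open the case of an adaptive adversary who supplies arbitrary functions.

Two extremes of this case are understood from other problems. When rewards are scarce, it resembles online max-min allocation, where the worst-off agent can be guaranteed only a $1/L$ fraction of the optimum [Kawase and Sumita, 2022; Hajiaghayi *et al.*, 2022]. When the benchmark satisfies everyone almost always, it resembles load balancing, where the worst group's *loss* grows by a factor $\Theta(\log L)$ [Kesselheim and Singla, 2020]. For a threshold such as $\tau=0.7$ and many groups, the first bound offers order $1/L$ and the second is vacuous.

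We determine the guarantee across the whole range. At $\tau=0.7$ it has order $L^{-1/3}$. The exponent is a step function of the threshold, with infinitely many jumps.

### 1.1 Problem Formulation and Examples

Let $\mathcal C$ be a finite action set, and let $\mathcal F$ be a class of nonnegative functions on $\mathcal C$ that is closed under conic combinations. There are $L\ge2$ groups. In round $t\in[T]$, an adversary who has seen all earlier rounds picks $f_t^1,\dots,f_t^L\in\mathcal F$ with values in $[0,1]$. Simultaneously, the learner picks $x_t\in\mathcal C$. The learner then sees either the functions (**full information**) or the $L$ values $f_t^i(x_t)$ (**bandit information**). Group $i$ receives the average reward

$$u^i=\frac1T\sum_{t\in[T]}f_t^i(x_t).$$

Write $f(P)=\mathbb E_{x\sim P}[f(x)]$. Thresholds $\tau^1,\dots,\tau^L\in(0,1)$ are *feasible in hindsight* if some $P\in\Delta(\mathcal C)$ satisfies

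$$\frac1T\sum_{t\in[T]}f_t^i(P)\ge\tau^i\qquad\text{for all }i\in[L].\tag{1}$$

We assume no stationarity, no feasibility in individual rounds, and no Slater condition.

**Example 1 (Routing).** *Actions are source-sink paths in a directed acyclic graph. Each neighborhood has its own additive edge rewards, which road works can change at any time. The single-group problem can be learned with $\gamma=1$ [Kalai and Vempala, 2005].*

**Example 2 (Assortments).** *Actions are sets of at most $K$ products. Each group has a monotone submodular reward that shifts with fashion. The single-group problem can be learned efficiently with $\gamma=1-1/e$ [Streeter and Golovin, 2008; Niazadeh et al., 2021].*

### 1.2 Our Contributions

- We determine the best guarantee $V_L(\tau)$ for a common threshold $\tau$ within an absolute constant, and exactly for infinitely many $L$ at each transition (Theorem 1). For example, with $L=4096$ and $\gamma=1$ the exact values are:

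| $\tau$ | $1/2$ | $2/3$ | $3/4$ | $4/5$ | $6/7$ | $12/13$ |
|---|---|---|---|---|---|---|
| $V_L(\tau)$ | $1/8192$ | $1/96$ | $3/64$ | $1/10$ | $3/14$ | $6/13$ |

- We describe the whole frontier when groups are promised different amounts. The attainable region lies between two $\ell_m$-balls whose radii do not depend on $L$ (Theorem 2).
- We give a black-box algorithm whose guarantee holds on every sample path. In the symmetric case its cumulative error is the single-group regret plus $\sqrt{2T\ln L}$ (Theorem 3).
- We show that the same exponent can be combined with nearly optimal market share, or with the full guarantee $\gamma\tau$ on stochastic inputs. Under full information, it can be reached without knowing $\tau$ (Corollaries 1–3).

## 2 Related Work

[Mannor *et al.*, 2009] show that vanishing regret and vanishing violation are incompatible when adversarial constraints hold only on average. They, and later [Mannor *et al.*, 2014], study relaxed targets that remain approachable. Other work strengthens the promise. It assumes a strictly feasible action in all rounds [Castiglioni *et al.*, 2022], a comparator that is feasible in all rounds [Sinha and Vaze, 2024; Yu *et al.*, 2026], or feasibility on short windows [Liakopoulos *et al.*, 2019]. We keep promise (1) and compute what it is worth.

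The closest quantitative results are the two extremes mentioned above. The logarithmic ratio of [Kesselheim and Singla, 2020] descends from online load balancing [Azar *et al.*, 1995]. The ratio $1/L$ for max-min allocation is tight when nothing is assumed about the optimum. For private divisible goods with known total values, [Barman *et al.*, 2022] and [Huang *et al.*, 2025] obtain about $L^{-1/2}$. [Banerjee *et al.*, 2026] prove that water-filling is minimax optimal in a matching-type allocation model. In these allocation models each unit of a good benefits one agent, whereas our actions can benefit many groups at once. To our knowledge, the dependence on $\tau$ found here is new even when rewards are seen before acting.

Several of our ingredients are known. We use the primal-dual architecture of [Golrezaei *et al.*, 2024], with Hedge [Freund and Schapire, 1997] as the dual player. Targets that depend on multipliers appear in the auxiliary-variable method of [Neely, 2010]. Keeping the largest past weights recalls the free-disposal prices of [Feldman *et al.*, 2009]. Our hard instances use randomly shrinking sets, as in [Karp *et al.*, 1990; Azar *et al.*, 1995]. The new elements are the threshold rule, its two-sided analysis in Lemmas 1 and 2, and the matching instances.

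## 3 Our Algorithm and Theoretical Guarantees

We use a high-probability form of the oracle of [Golrezaei *et al.*, 2024]. Their version averages over each round's random action and implies this one by Azuma's inequality.

**Definition 1 ($\gamma$-no-regret oracle).** *An algorithm $\mathcal Z$ is a $\gamma$-no-regret oracle if, against every adaptive sequence $g_t\in\mathcal F$ with values in $[0,1]$, its actions satisfy*
$$\gamma\max_{x\in\mathcal C}\sum_t g_t(x)-\sum_t g_t(x_t)\le R(T)=o(T)$$
*with probability $1-o(1)$.*

**Definition 2 (Attainable guarantees).** *Fix $L$, $\gamma\in(0,1]$ and the thresholds. A vector $s\in\mathbb R_+^L$ is attainable if every problem with a $\gamma$-no-regret oracle has a learner for which, with probability $1-o(1)$, condition (1) implies $u^i\ge s^i-o(1)$ for all $i$. For a common threshold $\tau$, let $V_L(\tau)$ be the supremum of the numbers $a$ for which $(a,\dots,a)$ is attainable.*

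Here $o(\cdot)$ refers to $T\to\infty$ and is uniform over adversaries. The problem $(\mathcal C,\mathcal F)$ may depend on $T$. Theorems 1–3 hold under either kind of feedback.

For a threshold $\tau$, define

$$b=1-\tau,\qquad m=\lceil \tau/b\rceil,\qquad r=1-mb\in(0,b],\qquad \kappa(\tau)=rm\,(r/b)^{1/m},$$

$$\Phi_L(\tau)=r\,m\,L^{-1/m}+(b-r)(m-1)\,L^{-1/(m-1)}.$$

The last term is zero when $m=1$. Let $\tau_m=m/(m+1)$. Then $\Phi_L$ is the piecewise linear function through the origin and the points $(\tau_m,\tau_mL^{-1/m})$. Note also that $\kappa(\tau_m)=\tau_m$ and $rmL^{-1/m}\le\Phi_L(\tau)\le\tau L^{-1/m}$.

**Theorem 1 (The minimax guarantee).** *For all $L\ge2$, $\tau\in(0,1)$ and $\gamma\in(0,1]$,*
$$\gamma\max\Big\{\tfrac12\Phi_L(\tau),\ \tau L^{-(1-\tau)/\tau}\Big\}\ \le\ V_L(\tau)\ \le\ \gamma\Big(1+\min\Big\{1,\frac1{\ln L}\Big\}\Big)\Phi_L(\tau).$$
*If $\tau=\tau_m$ and $L$ is a perfect $m$-th power, then $V_L(\tau)=\gamma\tau L^{-1/m}$.*

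**Theorem 2 (The frontier).**

*(a) For arbitrary thresholds, $s$ is attainable whenever*
$$\sum_{i\in[L]}\Big(\frac{s^i}{\gamma\kappa(\tau^i)}\Big)^{m(\tau^i)}\le1 .$$
*For a common threshold $\tau$, this condition reads $\|s\|_m\le\gamma\kappa(\tau)$.*

*(b) If $s$ is attainable for a common threshold $\tau$, then $\sigma:=\|s\|_\infty/(\gamma\tau_m)\le1$ and*
$$\|s\|_m\le\gamma\tau_m(1+2\sqrt\sigma)^2\le9\gamma .$$

At $\tau=\tau_m$, the two radii coincide in the limit $\sigma\to0$.

### 3.1 Moving Thresholds

A primal-dual learner gives group $i$ a multiplier $\alpha_t^i$ that rises when the group falls behind its threshold. The stochastic analysis needs $\sum_t\alpha_t^i(f_t^i(P)-\tau^i)$ to be nearly nonnegative. An adversary defeats this by placing the losses of $P$ in the rounds with the largest multipliers.

However, $P$ can lose at most $B_i=b_iT$ for group $i$, where $b_i=1-\tau^i$. We therefore record the $B_i$ largest multipliers so far. When a new multiplier enters this record, we lower that round's threshold in proportion.

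We take each $B_i$ to be an integer. Rounding the thresholds down to multiples of $1/T$ changes our guarantees by $o(1)$.

---

**Algorithm 1** Moving-Threshold Algorithm

**Input:** an oracle $\mathcal Z$, and for each group $i$ a scale $c_i\in(0,1]$ and a floor $\varepsilon_i\in(0,1]$.

1. Set $\alpha_1=(1/L,\dots,1/L)$ and $\eta=\sqrt{2\ln L/T}$. Give group $i$ a *pool* of $B_i$ slots, each holding $\varepsilon_i$.
2. For $t=1,\dots,T$:
   - For each $i$, select a slot with the smallest value $\omega_t^i$ in its pool. Set $\rho_t^i=\min\{1,\omega_t^i/\alpha_t^i\}$, and overwrite the slot with $\max\{\omega_t^i,\alpha_t^i\}$.
   - Play the action $x_t$ proposed by $\mathcal Z$.
   - Give $\mathcal Z$ the function $g_t=\sum_i c_i\alpha_t^if_t^i$, or only $g_t(x_t)$ under bandit information.
   - Update $\alpha_{t+1}^i\propto\alpha_t^i\exp\big(\eta c_i(\gamma\rho_t^i-f_t^i(x_t))\big)$, normalized to sum to one.

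---

Each $g_t$ lies in $\mathcal F$ and has values in $[0,1]$. With heaps, a round takes $O(L\log T)$ operations besides the oracle call.

**Warm-up variant.** For a common threshold, let $a=\gamma\Phi_L(\tau)/2$. Let $S_t$ be the set of groups whose total reward before round $t$ is below $aT$. In rounds $t\le B$, follow $\mathcal Z$ and give it $g_t=\frac1L\sum_{i\in S_t}f_t^i$. In the remaining rounds, run Algorithm 1 on the groups in $S_{B+1}$, with $c_i=1$, $\varepsilon_i=1/L$, and the same $\eta$ and copy of $\mathcal Z$. If $S_{B+1}$ is empty, put $g_t=0$.

For distributions $P_1,\dots,P_T$, write
$$\mathrm{Reg}=\gamma\sum_tg_t(P_t)-\sum_tg_t(x_t).$$
Definition 1 bounds this quantity when all $P_t$ are equal. Also put
$$\varphi(\tau,p)=\max\big\{\tau p^{b/\tau},\ \kappa(\tau)p^{1/m}\big\}.$$

**Theorem 3 (Pathwise guarantee).** *The following hold on every run, for every sequence $(P_t)$ with $\sum_tf_t^i(P_t)\ge\tau^iT$ for all $i$.*

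*(a) Let $p_i>0$ with $\sum_ip_i\le1$. For suitable floors and scales, which depend only on the thresholds and $p$, Algorithm 1 gives every group*
$$u^i\ge\gamma\,\varphi(\tau^i,p_i)-\frac{\mathrm{Reg}+\sqrt{2T\ln L}}{c_iT}.$$
*If all pairs $(\tau^i,p_i)$ are equal, then $c_i=1$.*

*(b) For a common threshold, the warm-up variant gives every group*
$$u^i\ge\frac\gamma2\Phi_L(\tau)-\frac{\max\{\mathrm{Reg},0\}+\sqrt{2T\ln L}+1}{T}.$$

### 3.2 Analysis

The next two lemmas concern one pool with $B$ slots and floor $\varepsilon$, driven by an arbitrary sequence $\alpha_1,\dots,\alpha_n\in(0,1]$. The first shows that every feasible comparator nearly meets the moving thresholds in the weighted sense.

**Lemma 1.** *If $v\in[0,1]^n$ and $\sum_t(1-v_t)\le B$, then*
$$\sum_t\alpha_t\rho_t\le\sum_t\alpha_tv_t+\varepsilon\sum_t(1-v_t).$$

*Proof.* Step $t$ raises the sum of the pool by $(\alpha_t-\omega_t)_+=\alpha_t(1-\rho_t)$. The final pool consists of the $B$ largest numbers among $\alpha_1,\dots,\alpha_n$ and $B$ copies of $\varepsilon$. Hence $\sum_t\alpha_t(1-\rho_t)$ is the sum of the $B$ largest values of $(\alpha_t-\varepsilon)_+$, or of all of them if $n<B$. The weights $1-v_t$ lie in $[0,1]$ and total at most $B$, so
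$$\sum_t\alpha_t(1-\rho_t)\ge\sum_t(\alpha_t-\varepsilon)_+(1-v_t)\ge\sum_t(\alpha_t-\varepsilon)(1-v_t).$$
Rearranging gives the claim. □

The second lemma shows that the thresholds cannot be small on average. Let $\psi_\varepsilon$ be the piecewise linear function with $\psi_\varepsilon(0)=0$ and $\psi_\varepsilon(k)=k\varepsilon^{1/k}$ at integers $k\ge1$. The function $x\mapsto x\varepsilon^{1/x}$ is convex, since it is the perspective of an exponential. Thus $\psi_\varepsilon$ is convex and $\psi_\varepsilon(x)\ge x\varepsilon^{1/x}$.

**Lemma 2.** $\sum_{t\le n}\rho_t\ge B\,\psi_\varepsilon(n/B)$.

*Proof.* The number $\rho_t$ is the selected slot's old value divided by its new value. Suppose a slot is selected $k\ge1$ times. It starts at $\varepsilon$ and ends at most at $1$, so its $k$ thresholds have product at least $\varepsilon$. By the AM–GM inequality, their sum is at least $k\varepsilon^{1/k}=\psi_\varepsilon(k)$. The selection counts of the $B$ slots total $n$, so Jensen's inequality finishes the proof. □

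The phase transitions arise because each slot is selected a whole number of times. Since $1/b=m+r/b$, we have

$$b\,\psi_\varepsilon(1/b)\ge\max\big\{\varepsilon^b,\ r(m+1)\varepsilon^{1/(m+1)}\big\},\qquad b\,\psi_{1/L}(1/b-1)=\Phi_L(\tau).\tag{2}$$

*Proof of Theorem 3.* Hedge with step $\eta$ and gains in $[-1,1]$ has regret at most $\ln L/\eta+\eta T/2$ on every sequence [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled]. Thus, for each $i$,

$$c_i\sum_t\big(\gamma\rho_t^i-f_t^i(x_t)\big)\le\gamma\sum_{j}c_j\sum_t\alpha_t^j\rho_t^j-\sum_tg_t(x_t)+\sqrt{2T\ln L}.\tag{3}$$

(a) Apply Lemma 1 to each group $j$ with $v_t=f_t^j(P_t)$. The right side of (3) is then at most
$$\mathrm{Reg}+\gamma T\sum_jc_j\varepsilon_jb_j+\sqrt{2T\ln L}.$$
Choose $c_j$ proportional to $p_j/(\varepsilon_jb_j)$, with largest value $1$. Then $\sum_jc_j\varepsilon_jb_j\le c_i\varepsilon_ib_i/p_i$ for every $i$. Dividing (3) by $c_iT$ and using Lemma 2 gives

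$$u^i\ge\gamma\Big[b_i\psi_{\varepsilon_i}(1/b_i)-\frac{\varepsilon_ib_i}{p_i}\Big]-\frac{\mathrm{Reg}+\sqrt{2T\ln L}}{c_iT}.\tag{4}$$

Drop the index $i$. By (2), there are two useful floors:

- If $\varepsilon=p^{1/\tau}$, the bracket is at least $p^{b/\tau}-bp^{b/\tau}=\tau p^{b/\tau}$.
- If $\varepsilon=(rp/b)^{(m+1)/m}$, it is at least $\big(r(m+1)-r\big)(rp/b)^{1/m}=\kappa(\tau)p^{1/m}$.

Both floors are at most $p$. Giving each group the better one proves (a).

(b) Groups outside $S=S_{B+1}$ already have $u^i\ge a$. Let $j\in S$ and $v_t^j=f_t^j(P_t)$. Feasibility gives
$$\sum_{t>B}(1-v_t^j)\le B-\sum_{t\le B}(1-v_t^j)=\sum_{t\le B}v_t^j .$$
Since $S\subseteq S_t$ for all $t\le B$, Lemma 1 yields
$$\sum_{j\in S}\sum_{t>B}\alpha_t^j\rho_t^j\le\sum_{t>B}g_t(P_t)+\frac1L\sum_{j\in S}\sum_{t\le B}v_t^j\le\sum_{t\le T}g_t(P_t).$$
Each group collects at most $aT+1$ while it belongs to $S_t$, so $\sum_{t\le B}g_t(x_t)\le aT+1$. Applying (3) to the rounds $t>B$ now gives, for $i\in S$,
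$$\sum_{t>B}\big(\gamma\rho_t^i-f_t^i(x_t)\big)\le\mathrm{Reg}+aT+1+\sqrt{2T\ln L}.$$
By Lemma 2 and (2), $\gamma\sum_{t>B}\rho_t^i\ge\gamma T\Phi_L(\tau)=2aT$. This proves (b). □

Taking $P_t=P$ and $p_i=1/L$ proves the lower bound in Theorem 1. Taking $p_i=(s^i/(\gamma\kappa(\tau^i)))^{m(\tau^i)}$, and ignoring groups with $s^i=0$, proves Theorem 2(a). Section 4 proves the converses.

**Remark 1 (Running examples).** *With a common threshold and full information, the error in Theorem 3 is $\tilde O(T^{-1/2})$ in both examples, up to factors depending on the graph or the product set. The number of groups enters this error only through $\sqrt{\ln L}$.*

### 3.3 Consequences

In this subsection all groups have the same threshold. First, the platform can protect its market share without changing the exponent of $L$. Let $\bar f_t=\frac1L\sum_if_t^i$.

**Corollary 1 (Market share).** *Fix $\delta>0$ and let $p=\delta/((1+\delta)L)$. There is a learner for which, with probability $1-o(1)$, the following hold for every $P$ satisfying (1):*
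$$\min_iu^i\ge\gamma\varphi(\tau,p)-o(1),\qquad\frac1T\sum_t\bar f_t(x_t)\ge\frac\gamma T\sum_t\bar f_t(P)-\delta-o(1).$$

*Proof.* Take $c_i=1$, the floor $\varepsilon\le p$ chosen above, and $\lambda=\gamma L\varepsilon b/\delta\le1$. Add to Hedge an expert whose gain is always zero, and give the oracle $\frac12\big(\lambda\bar f_t+\sum_i\alpha_t^if_t^i\big)$. Put
$$D=\max\Big\{0,\ \max_i\sum_t\big(\gamma\rho_t^i-f_t^i(x_t)\big)\Big\},\qquad W=\sum_t\big(\gamma\bar f_t(P)-\bar f_t(x_t)\big).$$
The Hedge bound, Lemma 1 and Definition 1 give $D+\lambda W\le\gamma L\varepsilon bT+o(T)$. Since $D\ge0$, we get $W\le\delta T+o(T)$. Since $W\ge-T$, we get $D\le\gamma\varepsilon bT/p+o(T)$. Lemma 2 then gives the bracket in (4). □

Second, robustness is compatible with the stochastic fairness guarantee.

**Corollary 2 (Both worlds).** *One learner guarantees $\gamma\tau\varphi(\tau,1/L)-o(1)$ to every group under (1). It also guarantees $\gamma\tau-o(1)$ when the conditional mean rewards are fixed and $\tau$ is feasible for them. Both statements hold with probability $1-o(1)$.*

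*Proof.* Begin with Algorithm 1, using $c_i=1$ and the fixed thresholds $\rho_t^i=\tau$. Switch after the first round $t_0$ at which some group's total is below
$$\gamma\tau t_0-R(T)-\sqrt{2T\ln L}-\sqrt{2T\ln T}.$$

In the stochastic case, let $P$ be feasible for the means. The multipliers are predictable, so Azuma's inequality gives $\sum_{t\le n}g_t(P)\ge\tau n-\sqrt{2T\ln T}$ for all $n$, with probability $1-o(1)$. The oracle's bound applies up to $t_0$, because the sequence can be continued with zero functions. Inequality (3) then rules out a switch.

In general, if no switch occurs, every group gets $\gamma\tau-o(1)$. After a switch, restart the oracle and run Algorithm 1 with $B=bT$ and the floor for $p=1/L$. A comparator satisfying (1) loses at most $B$ per group in the remaining rounds. The function $\psi_\varepsilon$ is $1$-Lipschitz, because it is convex with $0\le\psi_\varepsilon(x)\le x$. So the proof of (4) gives
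$$u^i\ge\gamma\tau\,\frac{t_0}T+\gamma\Big(\varphi(\tau,1/L)-\frac{t_0}T\Big)_+-o(1)\ge\gamma\tau\varphi(\tau,1/L)-o(1).\qquad□$$

Third, the exponent is attainable for the max-min objective, whose optimal value is not known in advance.

**Corollary 3 (Unknown threshold).** *Under full information, one learner has the following property for every $\tau\in(0,1)$. With probability $1-o(1)$, if $\tau$ is feasible in hindsight, then $\min_iu^i\ge c(\tau)\gamma L^{-1/m(\tau)}-o(1)$. Here $c(\tau)>0$ does not depend on $L$.*

*Proof.* Enumerate the rationals in $(0,1)$ as $\theta_1,\theta_2,\dots$ For each $k\le\log_2T$, simulate Algorithm 1 with threshold $\theta_k$, shares $p_i=1/L$, and its own oracle. Full information lets every copy evaluate its own proposals. Play the proposal of copy $k$ with probability $2^{-k}$, and an arbitrary action with the remaining probability. Given $\tau$, fix $k$ with $\tau_{m-1}<\theta_k\le\tau$. Theorem 3(a) and Azuma's inequality prove the claim with $c(\tau)=2^{-k}\kappa(\theta_k)$. □

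**Remark 2 (Rewards seen before acting).** *In online public decision making, the functions $f_t^i$ are revealed first. Replace $\mathcal Z$ by an offline $\gamma$-approximation algorithm applied to $g_t$. Then $\mathrm{Reg}\le0$ against every sequence $(P_t)$, so Theorem 3 competes with the best sequence of decisions. For $\gamma=1$, the instances of Section 4 remain hard in this model. Hence Theorems 1 and 2 hold there as well.*

## 4 Hard Instances

Let the actions be rankings $\pi$ of $[L]$, with rewards that are nonnegative linear functions of the permutation matrix. This problem has a $1$-no-regret oracle under either kind of feedback. Our adversaries are random but oblivious, and they always satisfy (1). We give the learner full information, which can only help it.

To handle $\gamma<1$, append a label $z\in[T]^T$ to each action. Let $\mathcal F$ be the conic hull of the products $h(\pi)\chi(z)$, where $h$ is as above and $\chi$ takes values in $[\gamma,1]$. Every $g\in\mathcal F$ satisfies $g(\pi,z_0)\ge\gamma g(\pi,z)$ for all labels $z_0,z$. So fixing a label and learning the ranking is a $\gamma$-no-regret oracle.

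The adversary draws an independent uniform label $z^*$ and multiplies the rewards in round $t$ by $\gamma+(1-\gamma)\mathbf 1\{z_t=z_t^*\}$. A comparator that uses $z^*$ loses nothing, while the learner guesses $z_t^*$ with probability $1/T$. An upper bound $U$ on a group's expected reward therefore becomes $\gamma U+1/T$. It remains to treat $\gamma=1$.

*Proof of the upper bound in Theorem 1.* Round $\tau$ up so that $B=bT$ is an integer. This is harmless because $\Phi_L$ is continuous. Fix integers $L\ge n_1\ge\dots\ge n_T\ge1$, and set $n_t=0$ for $t>T$. Draw a uniform ranking $\pi^*$, and let $A_t$ be its top $n_t$ groups. Define
$$f_t^i(\pi)=\mathbf 1\{\,i\notin A_t\ \text{ or }\ i\text{ is among the top }n_{t+B}\text{ groups of }\pi\,\}.$$
Under the action $\pi^*$, the group of rank $k$ gets zero exactly when $n_{t+B}<k\le n_t$. This happens in at most $B$ rounds, so (1) holds.

Let $I$ be the top group of $\pi^*$. Given $A_1,\dots,A_t$ and the learner's randomness, $I$ is uniform on $A_t$. Thus, even if the learner sees $A_t$ before acting,

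$$\mathbb E\big[\min_iu^i\big]\le\mathbb E[u^I]\le\frac1T\sum_{t\le T}\frac{n_{t+B}}{n_t}.\tag{5}$$

Write $t=jB+\theta$ with $\theta\in[B]$. The index $j$ ranges over $0,\dots,k$, where $k=m$ if $\theta\le rT$ and $k=m-1$ otherwise. Choose $n_t=\lceil L^{1-j/k}\rceil$, with $n_t=L$ if $k=0$. This sequence is nonincreasing. That is immediate for $m=1$, and for $m\ge2$ it follows from
$$\frac jm\le\frac j{m-1}\le\frac{j+1}m\qquad(0\le j\le m-1).$$

A residue $\theta$ with $k=0$ contributes nothing to the sum in (5). One with $k\ge1$ contributes
$$\sum_{j=0}^{k-1}\frac{\lceil L^{1-(j+1)/k}\rceil}{\lceil L^{1-j/k}\rceil}\le L^{-1/k}\Big(k+\sum_{j=1}^{k-1}L^{-j/k}\Big)\le kL^{-1/k}\Big(1+\min\Big\{1,\frac1{\ln L}\Big\}\Big).$$
The first inequality uses $\lceil y\rceil\le y+1$ and the fact that the last numerator equals $1$. The second uses $\sum_{j\ge1}L^{-j/k}\le\int_0^\infty L^{-y/k}\,dy=k/\ln L$.

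There are $rT$ residues with $k=m$ and $(b-r)T$ with $k=m-1$. Summing over them proves the upper bound.

If $\tau=\tau_m$ and $L$ is a perfect $m$-th power, take $T$ divisible by $m+1$. No rounding occurs, and the right side of (5) equals $\tau L^{-1/m}$. This matches the lower bound. □

*Proof of Theorem 2(b).* Take $T$ divisible by $m+1$, and split time into $m+1$ equal windows. Our instances are feasible for $\tau_m\ge\tau$. Giving all groups reward $1$ in the first $m$ windows and $0$ in the last shows that $\sigma\le1$. Put $y_i=s^i/\tau_m$ and $\zeta=\sqrt\sigma$, and assume $\sigma>0$.

Define a grid by $k_0=\lceil1/\sigma\rceil$ and $k_{j+1}=\lceil(1+\zeta)k_j\rceil$. For $y_i>0$, let $k(i)$ be the least grid value that is at least $1/y_i$. Since $y_i\le\sigma\le\zeta$,

$$\frac1{y_i}\le k(i)\le\frac{1+\zeta}{y_i}+1\le\frac{1+2\zeta}{y_i},\qquad\sum_j\frac1{k_j}\le\sigma\,\frac{1+\zeta}\zeta\le2\zeta.\tag{6}$$

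For each grid value $k$, divide the groups with $k(i)=k$ into *cells* of size $k^{m-1}$, leaving fewer than $k^{m-1}$ groups over. Give each group in a cell a distinct address with $m$ entries: the name of its cell, followed by a word in $[k]^{m-1}$. Groups outside cells always receive reward $1$.

The adversary hides a group $I$ that belongs to a cell. Let $J$ denote the top group of the ranking played.

- In window $j\le m$, group $i$ gets $0$ if its address agrees with that of $I$ in the first $j-1$ entries and differs from that of $J$ in entry $j$. A group $J$ without an address counts as differing. Otherwise $i$ gets $1$.
- In window $m+1$, group $I$ gets $0$ and all others get $1$.

A ranking with $J=I$ makes each group lose at most one window, so (1) holds.

The first window does not depend on $I$. Let $w_Q$ be the expected fraction of that window in which $J$ lies in cell $Q$, so that $\sum_Qw_Q\le1$. Now draw $I$ uniformly from a cell $Q$ with grid value $k_Q$. In each round of windows $2,\dots,m$, the learner matches the next entry of $I$ with probability at most $1/k_Q$. Hence
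$$\mathbb E[u^I]\le\frac{w_Q+(m-1)/k_Q}{m+1}.$$
Attainability requires $\mathbb E[u^I]\ge\tau_m/k_Q-o(1)$, so $w_Q\ge1/k_Q-o(1)$. Summing over cells and letting $T\to\infty$ gives
$$\sum_{i\text{ in a cell}}k(i)^{-m}=\sum_Q\frac1{k_Q}\le1 .$$
The leftover groups add at most $\sum_j1/k_j\le2\zeta$ to the left side. By (6), $\sum_iy_i^m\le(1+2\zeta)^{m+1}$, and so $\|y\|_m\le(1+2\zeta)^2$. □

**Remark 3 (Hardness of the running examples).** *Let $k=\lfloor L^{1/m}\rfloor$, use the addresses $[k]^m$ in the last construction, and draw $I$ uniformly. An address is a path through $m$ consecutive bundles of $k$ parallel edges, and the rewards are additive over edges. So no routing algorithm guarantees more than $\tau_m/k$. Alternatively, treat addresses as products and let a set earn the maximum reward of its members. This is a coverage function, and no algorithm with budget $K$ guarantees more than $K\tau_m/k$. The exponent $1/m$ is therefore optimal in both examples, for fixed $K$.*

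**Remark 4 (The two extremes).** *Let $\gamma=1$. For $\tau\le1/2$ we have $\Phi_L(\tau)=\tau/L$, which is the rate of max-min allocation. For small $b$, Theorem 1 gives $1-V_L(\tau)\le b(1+\ln L)$. Conversely, if $b\le1/L$, the choice $n_{jB+\theta}=\max\{1,L-j\}$ in (5) gives $1-V_L(\tau)\ge b\sum_{k\le L}1/k$. This recovers the load-balancing ratio for a known optimum, with leading constant $1$. Between the extremes, $V_L(1-\beta/\ln L)\to e^{-\beta}$ as $L\to\infty$ for every $\beta>0$.*

## 5 Discussion

Feasibility in hindsight has a definite value against an adaptive adversary, and a small change to the primal-dual method obtains it up to a constant factor. That value depends sharply on how compatible the groups are. For large $L$, raising the feasible threshold from $0.5$ to $0.51$ improves the guarantee from order $1/L$ to order $1/\sqrt L$.

Three questions remain. Between the transitions, our bounds leave a factor of up to $2+o(1)$ as $L$ grows, and we do not know the exact constant. Theorem 2(b) treats a common threshold, so the exact frontier for unequal thresholds is open. Finally, Corollary 3 loses a factor that depends on $\tau$, and we do not know whether an absolute constant is possible when the threshold is unknown.
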